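# Distributed Stochastic Non-Convex Optimization: The Exponential Cost of Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how much independence among the workers distributed stochastic non-convex optimization requires. Suppose a server node (SN) coordinates $K$ worker nodes (WNs) whose data distributions may differ. If all samples are mutually independent, momentum-based variance reduction finds an $\epsilon$-stationary point in $O(K^{-1}\epsilon^{-3})$ rounds. We show that if only every $K-1$ of the WNs are independent, the optimal dimension-free number of rounds is $\exp(\Theta(\epsilon^{-2}))$. The lower bound applies to every randomized algorithm. It holds even if each WN sees an i.i.d. stream, the samples of each round are mutually independent, and each sample function is smooth with bounded gradient. We also identify a threshold, which is present even for one WN. Near-independence of any $C\epsilon^{-3}$ samples preserves the usual rate, whereas near-independence of any $c\epsilon^{-3}$ samples leaves the complexity exponential. Finally, adding Gaussian noise at the SN restores a polynomial guarantee under pairwise independence, at a cost linear in the dimension.

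## I. Introduction

Distributed stochastic non-convex optimization concerns the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1K\sum_{k=1}^K\mathbb E_{\xi\sim\mathcal D^{(k)}}\big[f^{(k)}(x;\xi)\big]\Big\},\tag{1}$$

where only WN $k$ can sample from $\mathcal D^{(k)}$. Khanduri et al. [1] proposed the algorithms D-STORM and AD-STORM for (1). They showed that $\tilde O(K^{-1}\epsilon^{-3})$ gradient computations per WN yield an $\epsilon$-stationary point, however much the distributions differ.

Their analysis uses independence across WNs for one purpose: given the joint past, the inner product of the noise terms of two distinct WNs has mean zero. Since this calculation involves two WNs at a time, one may hope that independence of pairs is enough. At worst, one would expect dependence to cost the speedup factor $K$. That much is true for identical distributions, because the SN can fall back on a single WN. With different distributions there is no such fallback. This leads to our question:

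*How many rounds does (1) require if every proper subset of the WNs is independent, but the whole network need not be?*

The answer is exponential in $\epsilon^{-2}$. This does not contradict [1], whose conditioning on the joint past relies on mutual independence.

### A. Related Work and Contributions

*1) Centralized Algorithms:* With independent samples, SGD needs $O(\epsilon^{-4})$ gradients [2]. SPIDER [3] and STORM [4] reduce this to $\tilde O(\epsilon^{-3})$ under mean-squared smoothness. Arjevani et al. [5], building on [6], proved matching lower bounds, which [7] extends to heavy tails. For Markovian sampling, the lower bounds in [8] scale with the hitting time of the chain and remain polynomial in $1/\epsilon$.

*2) Distributed Algorithms:* Recent upper and lower bounds treat unequal noise levels [9] and unequal worker speeds [10], with independent samples. Block-cyclic sampling is studied in [11]. We know of no earlier super-polynomial lower bound for (1) in which every WN has an i.i.d. stream of unbiased, bounded-variance gradients.

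*3) Adaptive Data Analysis:* The closest work on dependence is [12], [13], which studies adaptively chosen queries on correlated data. There an adversary picks the queries, while here the algorithm picks them and may try to avoid harmful ones.

We borrow several ideas. Fingerprinting attacks appear in [14], and iterates that store the data appear in [15]. Chains and random rotations come from [6], and rarely revealed links from [5]. We also use additive secret sharing and the exact recovery condition of sparse approximation [16]. Masking data by noise is standard in adaptive data analysis and replicable learning [17].

With smoothness $L$, initial gap $\Delta$ and noise level $\sigma$, our contributions are as follows.

- With $(K-1)$-wise independent WNs, the round complexity is $\exp(\Theta(L\Delta/\epsilon^2))$ (Theorem IV.6).
- The order of near-independence at which the complexity changes from exponential to polynomial is $\Theta(L\Delta\sigma/\epsilon^3)$ (Theorem IV.7).
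- In dimension $d$, a dithered D-STORM needs only pairwise independent samples (Theorem V.2).

The main new tool is a chain of tensor squares, which forces every algorithm to record its samples in its iterates.

### B. Paper Organization

Section II states the model. Section III builds the hard instance, and Section IV derives the lower bounds. Section V gives the upper bounds, and Section VI concludes. Two auxiliary proofs appear in the appendices.

### C. Notations

We write $[n]=\{1,\dots,n\}$ and $\hat y=y/\|y\|$. All norms, including those of tensors, are Euclidean. The orthogonal projection onto a subspace $V$ is $P_V$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The letters $c,C$ denote positive universal constants that may change between occurrences.

## II. Problem Formulation

In round $t$, WN $k$ receives a sample $\xi_t^{(k)}$ with marginal law $\mathcal D^{(k)}$. As in [1], it makes two oracle calls on this sample, each returning $f^{(k)}(x;\xi_t^{(k)})$ and its gradient. The SN chooses each query $x$ from all earlier answers and from private randomness that is independent of the samples. After $T$ rounds it returns a point $x_a$. An instance consists of the dimension, the sample functions, and the joint law of the samples.

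**Assumption 1 (Smoothness).** Each $f^{(k)}(\cdot;\xi)$ is $\ell_k(\xi)$-smooth, with $\mathbb E\,\ell_k(\xi)^2\le L^2$.

**Assumption 2 (Variance and Initial Gap).** With $f^{(k)}=\mathbb Ef^{(k)}(\cdot;\xi)$, we have $\mathbb E\nabla f^{(k)}(x;\xi)=\nabla f^{(k)}(x)$ and $\mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^2\le\sigma^2$. Moreover, $f(0)-\inf f\le\Delta$.

Throughout, we use the abbreviations
$$Q=L\Delta/\epsilon^2,\qquad \rho=\sigma/\epsilon .$$

**Assumption 3 (Linear Speedup Regime).** $K\le c_0\min\{\rho,\,Q/\rho\}$, where the universal constant $c_0$ is small relative to the other constants below.

For fixed $K,L,\Delta,\sigma>0$, this holds for all small $\epsilon$. It implies $K^2\le c_0^2Q$ and $c_0^{-1}\le\rho\le c_0Q$.

**Definition II.1 (Round Complexity).** An algorithm succeeds if $\|\nabla f(x_a)\|\le\epsilon$ with probability at least $2/3$. The round complexity $T^\star$ of a class is the least $T$ for which some algorithm succeeds on all its instances, in all dimensions.

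**Definition II.2 (Limited Independence).** The WNs are *$m$-wise independent* if all samples received by any $m$ WNs are mutually independent. The samples are *$(r,\delta)$-independent* if any two are independent, and the joint law of any $r$ is within total variation distance $\delta$ of the product of their marginals.

## III. A Hard Instance: The Recording Chain

The instance is a chain of blocks. A descent direction for a block can be obtained only from a sample, and it carries that sample's fingerprint. Each block also inherits all earlier fingerprints with doubled multiplicity. Averaging makes a fingerprint faint, but repeated doubling restores it.

The last block is a lock. It always has a descent direction in expectation. However, the samples are coupled so that none of them shows this direction at a point carrying enough fingerprints.

### A. The Samples

Fix $T$. Call a pair $s=(k,t)$ a *slot*, and let $n=KT$ be the number of slots.

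**Lemma III.1 (Coupling).** *There are a finite set $\Omega$ and bits $z(E,\omega)$, indexed by $E\subseteq\Omega$ and $\omega\in\Omega$, with the following properties.*

*(i) For fixed $E$ and uniform $\omega$, the bit $z(E,\omega)$ is fair.*

*(ii) For every family $\mathcal A$ of non-empty sets of slots, there is a joint law of $(\omega_s)_s$ under which the variables in any set of slots containing no member of $\mathcal A$ are i.i.d. uniform. With probability at least $0.99$,*
$$z(\omega_A,\omega_s)=0\quad\text{for all }A\in\mathcal A\text{ and all slots }s,\qquad\text{where }\omega_A=\{\omega_{s'}:s'\in A\}.\tag{2}$$

The proof is in Appendix A.

A sample is $\xi=(\omega,b)$, where $\omega$ is uniform on $\Omega$ and the coin $b$ is an independent Bernoulli$(p)$ variable. Fix integers $n_1\ge1$, $n_2\ge2$ and a scale $\lambda\ge1$, and put $N=n_1+2n_2$.

Each level $j\in[N+1]$ has a weight $\gamma_j=\gamma_j^{(k)}(b)\ge0$, which equals $1$ for $j>n_1$. With $\bar\gamma=\max_j\gamma_j$, we require
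$$\frac1K\sum_k\mathbb E\gamma_j^{(k)}=1\ \text{ for each level }j,\qquad \mathbb E\bar\gamma^2\le2\lambda^2\ \text{ at each WN}.\tag{3}$$

**Definition III.1.** Given the coins, a set $A$ of slots is *complete* if one can assign to every level $j\le n_1+n_2$ a slot of $A$ with $\gamma_j>0$, using no slot more than twice.

Let $\mathcal E$ be the event (2), with $\mathcal A$ the family of complete sets. The *canonical law* draws i.i.d. coins and then applies Lemma III.1 to this family. Under it $\mathbb P(\mathcal E)\ge0.99$. Supersets of complete sets are complete, so, given the coins, the $\omega_s$ in any incomplete set are i.i.d. uniform. In particular, each sample has the correct marginal.

### B. The Sample Functions

Let $H$ have the orthonormal basis $\{u\}\cup\{w_\omega:\omega\in\Omega\}$, and put $\alpha_\omega=(u+w_\omega)/\sqrt2$. Define
$$H_0=\mathbb R,\qquad H_j=(H_{j-1}\otimes H)^{\otimes2}\ \ (j\in[N]),\qquad H_{N+1}=\mathbb R,\qquad X=\bigoplus_{j=1}^{N+1}H_j.$$

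The copy of $H$ introduced at level $j$ gives $2^{N-j+1}$ factors of $H_N$, which we call factors of *type* $j$. An orthonormal basis of $H_N$ consists of words in the letters $u$ and $w_\omega$. Let $M_\omega$ be the diagonal operator whose entry at a word is $z(E,\omega)$, where $E$ is the set of $\omega'$ such that $w_{\omega'}$ occurs in the word.

For $j\le N$, view $H_j$ as a space of square matrices, and let $\mathcal C_j$ be its cone of symmetric positive semidefinite matrices. Let $\mathcal C_{N+1}=[0,\infty)$. For $y\in H_j$, let $y^+$ be its projection onto $\mathcal C_j$, and put $y^-=y^+-y$. Then
$$\langle y^+,y^-\rangle=0,\qquad \langle y^\pm,\kappa\rangle\ge0\quad\text{for all }\kappa\in\mathcal C_j.\tag{4}$$

For a unit vector $v\in H_{j-1}$, define the push on block $j$ by
$$\kappa_j(v;\omega)=(v\otimes\alpha_\omega)^{\otimes2}\ \ (j\le N),\qquad \kappa_{N+1}(v;\omega)=\max\{\langle v,M_\omega v\rangle-\tfrac14,\,0\}^2.$$
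Its mean $\bar\kappa_j(v)$ lies in $\mathcal C_j$ and has norm at least $1/16$. For $j\le N$, this is because its inner product with $(v\otimes u)^{\otimes2}$ is $1/2$. For $j=N+1$, it follows from $\mathbb EM_\omega=\frac12\mathrm{Id}$ and Jensen's inequality.

Fix a smooth non-increasing function $\beta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\lambda_j=\lambda$ for $j\le n_1$ and $\lambda_j=1$ otherwise. For $x\in X$, put $y_j=x_j/\lambda_j$ and $y_0=1$, and define
$$D_j=\sum_{1\le i<j}\beta(\|y_i^+\|-4),\qquad h_j(x;\omega)=\beta(\|y_j\|-2)\,\beta(D_j)\,\langle y_j,\kappa_j(\hat y_{j-1};\omega)\rangle,$$
with $h_j=0$ whenever a cutoff vanishes. The sample function is
$$F^{(k)}(x;\xi)=\sum_{j=1}^{N+1}\lambda_j\big[\Lambda\phi(y_j)-\gamma_jh_j(x;\omega)\big],\qquad \phi(y)=\sqrt{1+\|y^-\|^2}+\frac1{1+\|y^+\|^2},$$
where $\Lambda$ is a universal constant chosen below. Let $F=\frac1K\sum_k\mathbb EF^{(k)}(\cdot;\xi)$.

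The function $h_j$ is supported in the closed set
$$Z_j=\{x:\ \|y_j\|\le3,\ \ \|y_i^+\|\ge4\text{ for }1\le i<j\}.$$
Distinct sets $Z_j$ are at distance at least $1$ from each other.

## IV. Analysis: The Recording Chain

We first show that the gradient is large as long as the last block is small.

**Lemma IV.1 (Regularity and Large Gradient).** *For a suitable $\Lambda$, the following hold.*

*(i) $F^{(k)}(\cdot;\xi)$ is $C(1+\bar\gamma/\lambda)$-smooth and $C(\sqrt N+\bar\gamma)$-Lipschitz. Its random part $\sum_j\lambda_j\gamma_jh_j$ is bounded and $C\bar\gamma$-Lipschitz.*

*(ii) $F\ge0$ and $F(0)\le C(\lambda n_1+n_2)$.*

*(iii) If $|x_{N+1}|<1$, some unit vector $v$ satisfies $\langle-\nabla F(x),v\rangle\ge1/16$ and $\langle x,v\rangle\le5\lambda$.*

*Proof.* The maps $y\mapsto y^\pm$ are $1$-Lipschitz, and
$$-\nabla\phi(y)=\frac{y^-}{\sqrt{1+\|y^-\|^2}}+\frac{2y^+}{(1+\|y^+\|^2)^2}\tag{5}$$
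is bounded and Lipschitz, with universal constants.

Consider $h_j$ as a function of $y$. The sum $D_j$ is separable, hence $C$-smooth. Since $\beta\ge0$, we have $(\beta')^2\le2\|\beta''\|_\infty\beta$, and so $\|\nabla D_j\|^2\le CD_j$. As $\beta(D_j)$ vanishes for $D_j\ge1$, it is $C$-Lipschitz and $C$-smooth. Near $Z_j$ the other factors have the same properties, because $y_j$ is bounded, $\|y_{j-1}\|\ge1$ and $\|M_\omega\|_{\rm op}\le1$.

Now $h_j$ involves only blocks $i\le j$, for which $\lambda_i\ge\lambda_j$. Thus $\lambda_jh_j$ is $C_0$-Lipschitz and $(C_0/\lambda_j)$-smooth in $x$, where $C_0$ is universal and does not depend on $\Lambda$. The supports are separated, which gives (i). Set $\Lambda=70(C_0+1)$. Then (ii) follows from (3), $\phi\ge1$ and $|h_j|\le3$.

For (iii), note by (3) that $F=\sum_j\lambda_j[\Lambda\phi(y_j)-\mathbb Eh_j]$. We use (4) and (5) in three cases.

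*Case 1:* Some $\|y_j^-\|\ge1$. Take $v$ in the direction of $y_j^-$. Then $\langle-\nabla F,v\rangle\ge\Lambda/\sqrt2-C_0\ge1$ and $\langle x,v\rangle\le0$.

*Case 2:* Some $\|y_j^+\|\in[1,5]$. Take $v$ in the direction of $y_j^+$. Then $\langle-\nabla F,v\rangle\ge10\Lambda/676-C_0\ge1$ and $\langle x,v\rangle\le5\lambda$.

*Case 3:* Neither case occurs. Since $|x_{N+1}|<1$, there is a first $j$ with $\|y_j^+\|<1$. Then $\|y_j\|<2$, and $\|y_i^+\|>5$ for $1\le i<j$. Near $x$, both cutoffs in $h_j$ equal one and all other $h_i$ vanish. Hence
$$-\nabla_{x_j}F=\bar\kappa_j(\hat y_{j-1})-\Lambda\nabla\phi(y_j).$$
Take $v$ in the direction of $\bar\kappa_j(\hat y_{j-1})$. By (4) the second term has non-negative inner product with $v$, so $\langle-\nabla F,v\rangle\ge1/16$. Also $\langle x,v\rangle\le2\lambda$. ∎

Next, we describe the directions that an algorithm can learn. For $S\subseteq\Omega$, let $W(S)=\mathrm{span}\{\alpha_\omega:\omega\in S\}$, and put $\alpha_*=u/\sqrt2$. The $\alpha_\omega$ are unit vectors, and any two distinct members of $\{\alpha_*\}\cup\{\alpha_\omega\}_\omega$ have inner product $1/2$. Therefore, for $\alpha=\alpha_*$ or $\alpha=\alpha_{\omega'}$ with $\omega'\notin S$,
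$$P_{W(S)}\alpha=\frac1{|S|+1}\sum_{\omega\in S}\alpha_\omega,\qquad\text{and}\qquad\|P_{W(S)}u\|^2=\frac{|S|}{|S|+1}.\tag{6}$$

Given the samples, a *record* is a tuple $(\mathcal S_1,\dots,\mathcal S_N)$ of sets of slots. Each slot may lie in at most two of these sets, and may lie in $\mathcal S_j$ only if its weight $\gamma_j$ is positive. The *record space* is
$$V=V_1\oplus\dots\oplus V_N\oplus\{0\}\subseteq X,\qquad V_0=\mathbb R,\quad V_j=\big(V_{j-1}\otimes W(\omega_{\mathcal S_j})\big)^{\otimes2}.$$
From now on, assume
$$2^{n_2}\ge(n+1)\ln(4N).\tag{7}$$

**Lemma IV.2 (Amplification).** *On $\mathcal E$, we have $\kappa_{N+1}(v;\omega_s)=0$ for every record, every unit $v\in V_N$, and every slot $s$.*

*Proof.* The vector $v$ is supported on words whose letters of type $j$ are $u$ or $w_{\omega_{s'}}$ with $s'\in\mathcal S_j$. Suppose such a word has a letter other than $u$ of every type $j\le n_1+n_2$. Then the slots whose fingerprints occur in it form a complete set. By (2), the entry of $M_{\omega_s}$ at this word is zero.

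Let $\Pi_j$ project onto the words whose letters of type $j$ all equal $u$. Then
$$\langle v,M_{\omega_s}v\rangle\le\sum_{j\le n_1+n_2}\|\Pi_jv\|^2\overset{(a)}{\le}N\Big(\frac n{n+1}\Big)^{2^{n_2}}\overset{(b)}{\le}\frac14 .$$
Here $(a)$ uses (6), the multiplicativity of operator norms under tensor products, and the fact that each such type has at least $2^{n_2}$ factors. Step $(b)$ uses (7). ∎

Write $F_s$ for the sample function in slot $s$.

**Lemma IV.3 (Invariance).** *Assume $\mathcal E$, and let $x$ lie in a record space $V$. Suppose that $s\in\mathcal S_j$ whenever $j\le N$, $x\in Z_j$, and slot $s$ has $\gamma_j>0$. Then $\nabla F_s(x)\in V$.*

*Proof.* Taking the symmetric part of a matrix, and then its positive part, preserves every space of the form $W\otimes W$. Hence $y_i^\pm\in V_i$, and the gradients of $\phi$ and of the cutoffs lie in $V$.

It remains to differentiate $\langle y_j,\kappa_j\rangle$ when $x\in Z_j$ and $\gamma_j>0$. If $j\le N$, the gradient in block $j$ is a multiple of $\kappa_j$, which lies in $V_j$ because $s\in\mathcal S_j$. The gradient in block $j-1$ is a combination of $y_{j-1}$ and of contractions of $y_j\in V_j$ that leave one copy of $H_{j-1}$ free. These lie in $V_{j-1}$.

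If $j=N+1$, both factors vanish, by the definition of $V$ and Lemma IV.2. The gradient of their product is then zero. ∎

Invariance alone does not constrain an algorithm that queries slightly outside $V$. The next lemma, proved in Appendix B, makes the functions flat in those directions.

**Lemma IV.4 (Flattening).** *For every $\delta'>0$, there are $\tau\in(0,1/8)$ and functions $\tilde F^{(k)}(\cdot;\xi)$ with the following properties.*

*(i) Each is $C(1+\bar\gamma/\lambda)$-smooth, and its values and gradients are uniformly within $\delta'$ of those of $F^{(k)}(\cdot;\xi)$.*

*(ii) Let $V$ be a record space and $x^0\in V$. Suppose $\nabla F_s(x')\in V$ for all $x'\in V$ with $\|x'-x^0\|\le1/4$. Then $\tilde F_s(x)=\tilde F_s(P_Vx)$ whenever $\|P_Vx-x^0\|<1/8$ and $\|P_{V^\perp}x\|<\tau$.*

**Lemma IV.5 (Reduction).** *There is a universal $c_1\in(0,1)$ with the following property. Suppose that (3) and (7) hold, that*
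$$\lambda\le c_1\rho,\qquad\lambda n_1+n_2\le c_1Q,\tag{8}$$
*and that the samples have the stated marginals with $\mathbb P(\mathcal E)\ge0.98$. Then, for every $T$-round algorithm, there are sample functions satisfying Assumptions 1 and 2 for which*
$$\mathbb P\big(\|\nabla f(x_a)\|\ge2\epsilon\big)\ge0.97.$$
*If $\bar\gamma\le\lambda$ always, each sample function is $L$-smooth and $C\epsilon(\sqrt N+\lambda)$-Lipschitz.*

*Proof.* **Step 1: Embedding.** Apply Lemma IV.4 with $\delta'=1/64$. Let $G=C(\sqrt N+\sup\bar\gamma)$ bound the Lipschitz constants of the flattened functions. For a linear isometry $U:X\to\mathbb R^d$, set
$$f^{(k)}(x;\xi)=\beta(\|x\|/R-1)\,\tilde F^{(k)}(U^\top x;\xi)+\Gamma\psi(x),$$
where $\psi(0)=0$ and $\nabla\psi(x)=x/\max\{R,\|x\|\}$.

For large $R$, the first term is $C'G$-Lipschitz with $C'$ universal. Put $\Gamma=C'G+1$. The cutoff and $\Gamma\psi$ add only $O(G/R)$ to the smoothness. Since the random part is bounded, the cutoff adds only $O(1/R)$ to the noise, with all other parameters fixed.

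Choose $R$ large, independently of $d$, with $5\lambda\Gamma/R\le1/64$. By Lemma IV.1 and (3), Assumption 1 holds with a universal constant $L_0$. If $\bar\gamma\le\lambda$, we may take $L_0$ to bound the smoothness of every sample function. The variance is at most $C\lambda^2$, and the initial gap is at most $C(\lambda n_1+n_2)$.

If $\|x\|\ge R$, then $\|\nabla f(x)\|\ge1$ by the choice of $\Gamma$. If $\|x\|<R$ and $|(U^\top x)_{N+1}|<1$, the vector $v$ of Lemma IV.1(iii) gives
$$\langle-\nabla f(x),Uv\rangle\ge\frac1{16}-\delta'-\frac{5\lambda\Gamma}R\ge\frac1{32}.\tag{9}$$

**Step 2: Simulation.** Draw $U$ uniformly at random. Condition on the algorithm's randomness and on samples in $\mathcal E$. We run the algorithm against a simulated oracle that maintains a record, initially empty.

On a query $x$ in slot $s$, let $V$ be the current record space and put $x^0=P_VU^\top x$. The closed ball of radius $1/4$ about $x^0$ meets at most one $Z_j$. If it meets $Z_j$ with $j\le N$, and slot $s$ has $\gamma_j>0$, add $s$ to $\mathcal S_j$. Let $V'\supseteq V$ be the resulting space. Answer as in Step 1, with $\tilde F_s(U^\top\cdot)$ replaced by $\tilde F_s(P_{V'}U^\top\cdot)$. Each slot is queried twice, so the tuple remains a record.

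The update depends on $U$ only through its restriction to $V$, and the answer only through its restriction to $V'$. By induction, given the history and $U|_V$, the restriction $U|_{V^\perp}$ is a uniform isometry into $(UV)^\perp$. Hence the next query, or the output, satisfies
$$\mathbb E\big[\|P_{V^\perp}U^\top x\|^2\,\big|\,\text{history},\,U|_V\big]\le\frac{\|x\|^2\dim X}{d-\dim X}.$$
There are $2n+1$ such points. For large $d$, with probability at least $0.99$, all those of norm at most $2R$ satisfy $\|P_{V^\perp}U^\top x\|<\tau$.

On this event, the simulated answers are the true ones. For $\|x\|\ge2R$, both involve only $\psi$. Otherwise, Lemma IV.3 verifies the hypothesis of Lemma IV.4(ii) for $V'$ and $x^0$. The two functions then agree in a neighborhood of $x$.

Every record space has zero last block. So either $\|x_a\|\ge R$, or (9) applies to $x_a$. Thus $\|\nabla f(x_a)\|\ge1/32$ with probability at least $0.97$. By averaging, the same holds for some fixed $U$.

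**Step 3: Scaling.** Replace each sample function $g$ by
$$x\mapsto\frac{(64\epsilon)^2L_0}L\,g\Big(\frac{Lx}{64\epsilon L_0}\Big).$$
This multiplies gradients by $64\epsilon$ and smoothness constants by $L/L_0$. The variance becomes at most $C\epsilon^2\lambda^2$, and the gap at most $C\epsilon^2(\lambda n_1+n_2)/L$. By (8), Assumption 2 holds when $c_1$ is small. ∎

We can now state the main result.

**Theorem IV.6.** *Under Assumptions 1–3, with $K\ge2$ and $(K-1)$-wise independent WNs,*
$$T^\star=\exp\big(\Theta(L\Delta/\epsilon^2)\big).$$
*The lower bound holds even if, in addition, any $cL\Delta/\epsilon^2$ samples are mutually independent and every sample function is $L$-smooth with gradient norm at most $C\sqrt{L\Delta}$. The same conclusion holds for $K=1$ if we assume only these additional conditions in place of an i.i.d. stream.*

*Proof.* Choose
$$p=1,\qquad n_1=\lambda=K,\qquad n_2=\lfloor c_1Q/2\rfloor,\qquad \gamma_j^{(k)}=K\,\mathbf 1\{j=k\}\ \ (j\le K),$$
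and use the canonical law. Condition (3) is immediate, and (8) follows from Assumption 3. Since $K,N\le2Q$ and $Q$ is large, (7) holds for all $T\le e^{cQ}$.

A complete set contains a slot of every WN and has at least $n_2/2$ slots. Therefore any $K-1$ WNs are independent, and so is any collection of fewer than $n_2/2$ samples.

Lemma IV.5 now gives the lower bound. The gradient bound follows from $\bar\gamma=\lambda$ and $\sqrt N+K\le C\sqrt Q$. The upper bound is Theorem V.2(ii). ∎

**Remark 1.** Since $K\le cQ$, the samples within each round are mutually independent. The instance also has the bounded gradients required by AD-STORM. Thus it satisfies the assumptions of [1] if independence across WNs is read round by round. The lower bound also excludes $\mathbb E\|\nabla f(x_a)\|\le\epsilon$, because $0.97\cdot2\epsilon>\epsilon$.

The next theorem shows that a polynomial rate needs near-independence of as many samples as the optimal algorithm uses in total, up to a constant factor.

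**Theorem IV.7.** *Let Assumptions 1–3 hold, with $K\ge1$ and $(r,\delta)$-independent samples.*

*(i) If $r\ge CL\Delta\sigma/\epsilon^3$ and $\delta\le1/10$, then $T^\star=O(L\Delta\sigma/(K\epsilon^3))$.*

*(ii) If $r\le cL\Delta\sigma/\epsilon^3$ and $\delta\ge2^{-cL\Delta/(\sigma\epsilon)}$, then $T^\star=\exp(\Theta(L\Delta/\epsilon^2))$. This holds even if all WNs have the same sample functions and distribution.*

*Proof.* The algorithm of Theorem V.2(i) uses $O(Q\rho)$ samples in total. Its failure probability is therefore at most $1/10+\delta$, which proves (i).

For (ii), choose
$$\lambda=c_1\rho,\qquad p=\lambda^{-2},\qquad n_2=\lfloor c_1Q/2\rfloor,\qquad n_1=\lfloor n_2/\lambda\rfloor,\qquad\gamma_j=b/p\ \ (j\le n_1),$$
and use the canonical law. Then (3) and (8) hold, $n_1\ge Q/(4\rho)$, and (7) holds for $T\le e^{cQ}$.

No two slots form a complete set, so the samples are pairwise independent. Moreover, a complete set has at least $n_1/2$ slots with $b=1$. A binomial variable $Y$ satisfies $\mathbb P(Y\ge y)\le2^{-y}$ for $y\ge6\mathbb EY$, by the Chernoff bound. Hence every fixed set $A$ with $|A|\le n_1/(12p)$ satisfies
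$$\mathbb P(A\text{ is complete})\le2^{-n_1/2}.\tag{10}$$
This probability bounds the distance of the samples in $A$ from independence. Since $n_1/(12p)\ge cQ\rho$, the samples are $(r,\delta)$-independent. Lemma IV.5 and Theorem V.2(ii) finish the proof. ∎

For comparison with Theorem IV.6, we record what happens when identical WNs provide a fallback.

**Corollary 1.** *Under Assumptions 1–3, identical $m$-wise independent WNs with $1\le m\le K$ have $T^\star=\Theta(L\Delta\sigma/(m\epsilon^3))$.*

*Proof.* For the upper bound, apply Theorem V.2(i) to $m$ of the WNs.

For the lower bound, use the parameters of the last proof with $T\le n_1/(12pm)$. Then $T\le Q^2$, so (7) holds. By (10), the probability that the slots of some $m$ WNs form a complete set is at most $2^{K-n_1/2}$. Assumption 3 makes this at most $0.01$.

This event depends only on the coins. When it occurs, draw all $\omega_s$ independently, and otherwise use the canonical law. The WNs are then exactly $m$-wise independent, and $\mathbb P(\mathcal E)\ge0.98$. Apply Lemma IV.5. ∎

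## V. Upper Bounds: D-STORM with Batches and Dither

All three upper bounds use the recursion of [1], [4], with optional batches and optional noise $\zeta_i$ added by the SN.

**Algorithm 1** (parameters $\eta$, $a$, $I$, and block lengths $B_i$)

1. Split the rounds into consecutive blocks of lengths $B_1,B_2,\dots$. Let $g_i(x)$ be the average of the $KB_i$ sample gradients of block $i$ at $x$.
2. Set $x_1=0$ and $d_1=g_1(x_1)+\zeta_1$.
3. For $i=1,\dots,I$, set $x_{i+1}=x_i-\eta d_i$ and
$$d_{i+1}=g_{i+1}(x_{i+1})+(1-a)\big(d_i-g_{i+1}(x_i)\big)+\zeta_{i+1}.$$
4. Return $x_a$, drawn uniformly from $x_1,\dots,x_I$.

### A. Analysis: Algorithm 1

Define $e_i=d_i-\nabla f(x_i)$ and
$$\chi_i(x,x')=g_i(x')-\nabla f(x')-(1-a)\big(g_i(x)-\nabla f(x)\big).$$
Then $e_{i+1}=(1-a)e_i+\chi_{i+1}(x_i,x_{i+1})+\zeta_{i+1}$.

**Lemma V.1 (Descent and Variance).** *For $\eta\le1/(2L)$ and any directions $d_i$,*
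$$\sum_{i=1}^I\Big(\|\nabla f(x_i)\|^2+\tfrac12\|d_i\|^2\Big)\le\frac{2\Delta}\eta+\sum_{i=1}^I\|e_i\|^2.\tag{11}$$
*For fixed $x,x'$, pairwise independent samples, and $a\in[0,1]$,*
$$\mathbb E\|\chi_i(x,x')\|^2\le\frac{2L^2\|x-x'\|^2+2a^2\sigma^2}{KB_i}.\tag{12}$$

*Proof.* Smoothness gives
$$f(x_{i+1})\le f(x_i)-\tfrac\eta2\|\nabla f(x_i)\|^2-\tfrac\eta4\|d_i\|^2+\tfrac\eta2\|e_i\|^2,$$
and summing gives (11). The term $\chi_i$ averages $KB_i$ uncorrelated centered vectors. Each is $a$ times a gradient error plus $1-a$ times a centered gradient difference. Assumptions 1 and 2 give (12). ∎

**Theorem V.2.** *Under Assumptions 1–3, Algorithm 1 with suitable parameters succeeds within:*

*(i) $O(Q\rho/K)$ rounds, with failure probability at most $1/10$, if the samples it uses are mutually independent;*

*(ii) $e^{O(Q)}$ rounds, if any two samples of the same WN are independent;*

*(iii) $O(dQ^2\rho/K)$ rounds in dimension $d$, if any two samples are independent.*

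*Proof.* (i) This is the standard STORM argument with constant parameters. Take $\zeta_i=0$ and
$$\eta=\frac K{10L\rho},\qquad a=\frac{4L^2\eta^2}K,\qquad I=\Big\lceil\frac{2000Q\rho}K\Big\rceil,\qquad B_1=\Big\lceil\frac{100\rho^2}K\Big\rceil,\qquad B_i=1\ \ (i\ge2).$$
By mutual independence, $\chi_{i+1}$ is centered and obeys (12) conditionally on the past. Summing the recursion for $e_i$ gives
$$\sum_i\mathbb E\|e_i\|^2\le\frac{\mathbb E\|e_1\|^2}a+\frac12\sum_i\mathbb E\|d_i\|^2+\frac{2a\sigma^2I}K.$$
Since $aI\ge1$, (11) yields $\mathbb E\|\nabla f(x_a)\|^2\le(0.01+0.01+0.08)\epsilon^2$. Apply Markov's inequality. The number of rounds is $B_1+I=O(Q\rho/K)$.

(ii) Take $\zeta_i=0$, $a=1$, $\eta=1/(2L)$, $I=\lceil96Q\rceil$, and $B_i=B=\lceil6I(1+4^I\rho^2)\rceil$. Let $x_i^*$ be the deterministic iterates of exact gradient descent with step $\eta$. By (11), at most one sixth of $x_1^*,\dots,x_I^*$ have gradient norm above $\epsilon/2$.

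Let $\ell_i$ be the average smoothness constant of the samples in block $i$. Use pairwise independence within each WN and Jensen's inequality across WNs. Chebyshev's inequality then gives
$$\mathbb P(\ell_i>2L)\le\frac1B,\qquad\mathbb P\big(\|g_i(x_i^*)-\nabla f(x_i^*)\|>2^{-I}\epsilon\big)\le\frac{4^I\rho^2}B.$$
With probability at least $5/6$, none of these events occurs for $i\le I$. In that case
$$\|x_{i+1}-x_{i+1}^*\|\le2\|x_i-x_i^*\|+2^{-I}\epsilon/(2L),$$
so $\|x_i-x_i^*\|\le\epsilon/(2L)$ for all $i\le I$. The total failure probability is at most $1/3$. The number of rounds is $e^{O(Q)}$, since $\rho\le Q$.

(iii) Take $\eta=1/(2L)$, $a=1/(4\rho)$, $I=\lceil64Q\rceil$, and $B_i=B=\lceil512dI\rho/K\rceil$. With $\varsigma=\epsilon/4$, draw independently
$$\zeta_1\sim\mathcal N(0,\varsigma^2\mathrm{Id}/d),\qquad\zeta_i\sim\mathcal N(0,a\varsigma^2\mathrm{Id}/d)\ \ (i\ge2).$$

Consider the ideal run in which every $g_i$ is replaced by $\nabla f$. It satisfies $\mathbb E\|e_i\|^2\le\varsigma^2$. By (11), it fails with probability at most $1/8$, and $\sum_{i\le I}\mathbb E\|d_i\|^2\le4I\varsigma^2$.

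Compare the joint laws of the samples and $d_1,\dots,d_I$ in the ideal and real runs. Given the samples and the earlier directions, $d_{i+1}$ is Gaussian in both. The covariances agree, and the means differ by $\chi_{i+1}(x_i,x_{i+1})$. In the ideal run the iterates are independent of the samples, so (12) applies. The chain rule for relative entropy gives
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac d{KB}\Big(\frac{\sigma^2}{2\varsigma^2}+\frac Ia+\frac{Ia\sigma^2}{\varsigma^2}\Big)=\frac{8d(\rho^2+I\rho)}{KB}\le\frac1{32}.$$
By Pinsker's inequality, the real run fails with probability at most $1/8+1/8$. ∎

**Remark 2.** The exponential cost is due to non-convexity. If every sample function is convex and $L$-smooth, the gradient step in part (ii) is non-expansive. The factor $2$ in the distance recursion becomes $1$, and $B=O(I^3\rho^2)$ suffices.

**Remark 3.** Our hard instances have adversarial joint laws and a finite but extremely large dimension, which we have not optimized. Part (iii) shows that any family of instances giving the exponential bound under pairwise independence must have dimension $e^{\Omega(Q)}$.

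## VI. Conclusion

We determined the cost of limited independence for problem (1). When the WNs have different distributions, weakening mutual independence to $(K-1)$-wise independence raises the round complexity from $O(K^{-1}\epsilon^{-3})$ to $\exp(\Theta(\epsilon^{-2}))$. For near-independent samples, the transition occurs at order $\Theta(\epsilon^{-3})$, the sample complexity of variance reduction itself.

Two questions remain open. For exactly $r$-wise independent samples, our results place the threshold only between $\epsilon^{-2}$ and $\epsilon^{-3}$. We also do not know the optimal dependence on $d$ in Theorem V.2(iii).

## Appendix A: Coupling

*Proof of Lemma III.1.* Let $\mathcal J=[50n^2]$. An element $\omega=(\nu,\mu,\pi)$ of $\Omega$ consists of a name $\nu\in\mathcal J$, a bit $\mu$, and a table $\pi:2^{\mathcal J}\times\mathcal J\to\{0,1\}$. Write $\nu(E)$ for the set of names in $E$, and define
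$$z(E,\omega)=\mu(\omega)+\sum_{\omega'\in E}\pi_{\omega'}\big(\nu(E),\nu(\omega)\big)\pmod 2.$$
For uniform $\omega$, the bit $\mu(\omega)$ is fair and independent of $\nu(\omega)$. This proves (i).

For (ii), first draw all $\omega_s$ independently. The names are distinct with probability at least $0.99$. If they are not, keep this draw. If they are, then for each $A\in\mathcal A$ and each slot $s$, redraw the bits
$$\pi_{s'}\big(\nu(\omega_A),\nu_s\big),\qquad s'\in A,$$
uniformly subject to their sum being $\mu_s$ modulo $2$. Because the names are distinct, different pairs $(A,s)$ involve disjoint table entries. Hence (2) holds.

A set of slots containing no member of $\mathcal A$ sees only a proper subset of the bits in each constraint. Given all the names and all the bits $\mu_s$, its tables are therefore independent and uniform. This proves (ii). ∎

## Appendix B: Flattening

*Proof of Lemma IV.4.* Call *atoms* the unit vector $1\in H_{N+1}$ and, in each $H_j$ with $j\le N$, all tensor products of vectors from $\{\alpha_*\}\cup\{\alpha_\omega\}_\omega$. The atoms form a basis of $X$ and have norm at most one. For $\theta>0$, let
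$$\mathcal P=\{q\in X:\ |\langle q,\alpha\rangle|\le\theta\text{ for every atom }\alpha\},\qquad\tau=\frac\theta{n+1}.$$
This polytope is compact, and its radius tends to zero with $\theta$. Take $\theta$ small enough that the radius and $\tau$ are below $1/8$.

Let $V$ be a record space. By (6), each atom either lies in $V$, or projects onto a combination of atoms whose coefficients have $\ell_1$-norm at most $n/(n+1)$. Testing against each atom gives
$$q\in\mathcal P,\quad e\perp V,\quad\|e\|\le\tau\qquad\Longrightarrow\qquad P_Vq+e\in\mathcal P.\tag{13}$$

Let $g$ be a sample function $F^{(k)}(\cdot;\xi)$, and let $\ell=C(1+\bar\gamma/\lambda)$ be its smoothness bound. Put $\Phi_0=\frac\ell2\|\cdot\|^2$ and $\Phi=g+\Phi_0$, and define
$$\tilde g(x)=\min_{q\in\mathcal P}\Phi(x-q)-\min_{q\in\mathcal P}\Phi_0(x-q).$$

The function $\Phi$ is convex and $2\ell$-smooth. The first minimum is convex, and subtracting $\ell\|x\|^2$ from it leaves a minimum of concave functions. It is therefore $2\ell$-smooth. Likewise the second minimum is $\ell$-smooth, so $\tilde g$ is $3\ell$-smooth.

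Moreover, $|\tilde g-g|\le\delta_\theta$, where $\delta_\theta$ is the Lipschitz constant of $g$ times the radius of $\mathcal P$. The difference is $4\ell$-smooth, so $\|\nabla\tilde g-\nabla g\|^2\le16\ell\delta_\theta$. There are finitely many sample functions, so one small $\theta$ gives (i) for all of them.

For (ii), fix $q\in\mathcal P$ and put $x'=P_V(x-q)$. Then $\|x'-x^0\|\le1/4$, so $\nabla\Phi(x')\in V$. Since $x-q-x'\perp V$, convexity gives $\Phi(x-q)\ge\Phi(x')$. On the other hand, $x'=x-(P_Vq+P_{V^\perp}x)$, and the vector in parentheses lies in $\mathcal P$ by (13). Therefore
$$\min_{q\in\mathcal P}\Phi(x-q)=\min_{q\in\mathcal P}\Phi(P_Vx-P_Vq).$$
The same identity holds for $\Phi_0$. The right-hand sides depend on $x$ only through $P_Vx$, and the identities also apply to $P_Vx$ itself. Hence $\tilde g(x)=\tilde g(P_Vx)$. ∎
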